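# Regret Bounds Independent of the Number of States for Adaptive Real-Time Dynamic Programming with an Admissible Heuristic and a Finite Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Stochastic Shortest-Path problems with countably many states and unknown transition probabilities. The agent has an admissible heuristic and may abandon a trial for a known penalty, taken as the unit of cost. We show that an optimistic form of adaptive Real-Time Dynamic Programming has expected regret $\tilde O(\sqrt{mK}/\delta)$ over $K$ trials. Here $m$ counts the state-control pairs of any set of states that suffices to prove the optimal lower bound at the initial state when the heuristic is lowered by $\delta$. The algorithm knows neither the set nor $\delta$. The bound holds for every $K$, is logarithmic in the smallest cost, and does not involve the number of states or successors. For $\delta\le 1/4$ and $K$ up to order $m^3$, it is optimal in the worst case up to logarithmic factors.

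## 1. Introduction

Heuristic search solves large problems because its effort depends on the states that the heuristic fails to rule out. Real-Time Dynamic Programming (RTDP) was proposed to bring this advantage to Stochastic Shortest-Path (SSP) problems. It came with an *adaptive* version for agents that must learn the transition probabilities as they act (Barto, Bradtke, & Singh, 1995).

Bonet (n.d.) asked how fast RTDP converges, how good its policies are when it is stopped, and what role the heuristic plays. For a known model, he bounded the expected length of a trial in terms of the heuristic error summed over all states. He also suggested that RTDP could succeed on problems too large for other methods. A sum over all states cannot explain such success. When the model is unknown the gap is wider, since the best published general regret bounds for SSPs have a term quadratic in the number of states (Tarbouriech et al., 2021).

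This paper shows that a problem that is small for heuristic search is also small for learning. We assume positive costs, an admissible heuristic $h$, and a control that abandons a trial at cost 1. An *envelope with margin $\delta$* is a set of states that suffices to prove the optimal lower bound at the initial state when the states just outside it are valued at $h-\delta$. In a deterministic problem, the states whose A* evaluation is below the optimal cost plus $\delta$ form such a set. If some envelope has $m$ state-control pairs, then an agent with no model and one backup per step has expected regret

$$\tilde O\big(\sqrt{mK}/\delta\big)$$

over $K$ trials. The rest of the state space may be infinite. The value of the initial state converges at the rate $\tilde O(\sqrt{m/K})$ even with no margin. We also prove a matching lower bound on the regret for $\delta\le1/4$ and $K$ up to order $m^3$.

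Section 2 gives the model and the algorithm. Section 3 contains the upper and lower bounds. Section 4 explains how envelopes are obtained, and Section 5 discusses related and future work.

## 2. Preliminaries

### 2.1 Stochastic Shortest-Path Problems

A problem consists of

- (M1) a countable state space $S$ with an initial state $x_0$ and an absorbing, cost-free goal $x_G\ne x_0$,
- (M2) a finite set of controls $U(x)$ for each non-goal state $x$,
- (M3) a distribution $p(z,\cdot)$ of the next state for each *pair* $z=(x,u)$ with $u\in U(x)$, and
- (M4) a cost $g(z)$ for each pair.

A *vector* is a bounded function on $S$ that vanishes at the goal, and $\|\cdot\|$ is the sup norm. We write $P_zf$ and $\mathrm{Var}_zf$ for the mean and variance of $f$ under $p(z,\cdot)$. The *drift* of $f$ at $z=(x,u)$ and the DP operator are

$$Df(z)\overset{\text{def}}{=}P_zf-f(x),\qquad (Tf)(x)\overset{\text{def}}{=}\min_{u\in U(x)}\{g(x,u)+P_{(x,u)}f\}.$$

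Let $J^*$ be the optimal expected total cost. Throughout the paper we assume:

- (A1) each $U(x)$ contains a known control *quit* that has cost 1 and leads to the goal,
- (A2) all costs lie in $[\underline g,1]$ for a known $\underline g>0$,
- (A3) the heuristic $h$ is admissible, i.e. $0\le h\le J^*$.

By A1, $J^*\le1$. Since costs are non-negative, $J^*=TJ^*$ (Bertsekas, 1995).

Assumption A1 gives a finite-penalty problem (Kolobov, Mausam, & Weld, 2012), with the penalty as the unit of cost. Without it, one exploratory control could drop the agent into an arbitrarily large region from which it must find its own way out. If every policy has expected cost at most 1, as in normalized discounted problems, quit can be implemented by finishing the trial arbitrarily.

The agent does not know $p$. When it visits a state it sees the state, its heuristic value, and its controls with their costs. It performs $K$ trials, each from $x_0$ to the goal. Its regret is

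$$\mathrm{Reg}(K)\overset{\text{def}}{=}\mathbb E[\text{total cost of the $K$ trials}]-KJ^*(x_0).$$

### 2.2 Adaptive Real-Time Dynamic Programming

Attach to each pair $z$ an independent sequence $\xi_{z,1},\xi_{z,2},\dots$ of i.i.d. draws from $p(z,\cdot)$, and let the $r$-th use of $z$ lead to $\xi_{z,r}$. Let $\hat P_{z,r}f$ and $\widehat{\mathrm{Var}}_{z,r}f$ be the mean and variance of $f$ under the empirical distribution of the first $r$ draws. Put

$$\beta=4\ln(4K),\qquad N=K\lceil\beta/\underline g\rceil,\qquad L=\lceil\log_2(4N)\rceil,\qquad\kappa=12L.$$

The algorithm replaces the expectation $P_zJ$ in RTDP by the low estimate

$$\varphi_{z,r}(J)\overset{\text{def}}{=}\max_{0<\lambda\le1/2}\Big\{\hat P_{z,r}J-\lambda\widehat{\mathrm{Var}}_{z,r}J-\frac{\kappa}{\lambda r}\Big\}.\tag{1}$$

This is a form of the monotonic bonus of Zhang, Ji, and Du (2021). The values $J$ are stored in a hash table with default value $h$. The table and the recorded transitions are kept between trials.

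**Algorithm 1: One trial of adaptive RTDP.**

```
x ← x0;  spent ← 0
while x is not the goal and spent < β do
    for each u in U(x), with z = (x,u) used r times so far:
        Q(z) ← 0 if r = 0, and g(z) + φ_{z,r}(J) otherwise
    choose u* that minimizes Q(x,u)
    J(x) ← max{ J(x), Q(x,u*) }
    apply u*, observe the next state y, and record it
    spent ← spent + g(x,u*);  x ← y
end
if x is not the goal then quit (nothing is recorded)
```

A *step* is one pass through the loop. The $K$ trials contain at most $N$ steps, and each trial costs at most $\beta+2$. The table never decreases. It stays in $[0,1]$ because $Q(x,\text{quit})\le1$.

We use the following empirical Bernstein inequality.

**Theorem 1 (Maurer & Pontil, 2009)** *Consider $r\ge2$ i.i.d. variables in $[0,1]$ with mean $\mu$. Let $\hat\mu$ and $\hat v$ be the mean and variance of their empirical distribution. For $0<\alpha<1$, with probability at least $1-\alpha$,*

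$$\hat\mu-\mu\le\sqrt{\frac{2\hat v\ln(2/\alpha)}{r-1}}+\frac{7\ln(2/\alpha)}{3(r-1)}.$$

## 3. Convergence Results

Let $E$ be a finite set of non-goal states that contains $x_0$. Its *fringe* consists of the non-goal states outside $E$ that can be reached from $E$ in one transition. Its *size* is $m=\sum_{x\in E}|U(x)|$.

**Definition 1 (Envelopes)** *The set $E$ is an* envelope with margin $\delta\in[0,1]$ and tolerance $\eta\ge0$ *if there is a vector $V$ with $\|V\|\le1$ such that*

$$V\le TV\ \text{ on }E,\qquad V\le h-\delta\ \text{ on the fringe},\qquad V(x_0)\ge J^*(x_0)-\eta.$$

Thus $V$ proves that the optimal cost is at least $J^*(x_0)-\eta$, using only the model on $E$ and the lowered heuristic on the fringe. Envelopes appear only in the analysis.

Number the steps of all trials consecutively from $t=1$. Step $t$ uses the pair $z_t=(x_t,u_t)$ and leads to $y_t$. Let $J_t$ be the table, and $r_t(z)$ the number of uses of $z$, just before step $t$. Both are held constant after the last step. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a^\pm=\max\{\pm a,0\}$.

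**Lemma 2** *Each $\varphi_{z,r}$ is non-decreasing on vectors with values in $[0,1]$. With probability at least $1-1/K$, we have $J_t\le J^*$ for all $t$.*

**Proof:** The derivative of the expression in (1) with respect to $J(y)$ is the empirical frequency of $y$ times $1-2\lambda(J(y)-\hat P_{z,r}J)$. It is non-negative, which proves the first claim.

At most $N$ distinct pairs are used. Whether $z$ is the $\ell$-th of them is decided before any draw of $z$ is read. We may therefore apply Theorem 1 to $J^*$, with $\alpha=N^{-3}$, for each rank $\ell\le N$ and each $2\le r\le N$. Put $\iota=\ln(2N^3)\le3L$. With probability at least $1-1/N$, for all these cases and all $0<\lambda\le1/2$,

$$(\hat P_{z,r}-P_z)J^*\le2\sqrt{\frac{\iota\,\widehat{\mathrm{Var}}_{z,r}J^*}{r}}+\frac{14\iota}{3r}\le\lambda\widehat{\mathrm{Var}}_{z,r}J^*+\frac{\kappa}{\lambda r}.$$

Then $\varphi_{z,r}(J^*)\le P_zJ^*$, and this is trivial for $r=1$. On this event, $J_t\le J^*$ implies $Q(z)\le g(z)+P_zJ^*$ for every pair evaluated at step $t$. Hence $J_{t+1}\le J^*$, and the claim follows by induction from A3. □

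### 3.1 The Process Inside a Finite Set

Fix any finite set $E\ni x_0$ of non-goal states. Let $Z$ be its set of $m$ pairs, and let $\chi$ be the indicator of the non-goal states outside $E$.

A step is *inner* if its trial has stayed in $E$ up to and including $x_t$. Let $I_t$ be the indicator that step $t$ exists and is inner. For a random array $a_t(z)$, with $t\le N$ and $z\in Z$, define

$$\langle a\rangle\overset{\text{def}}{=}\mathbb E\sum_{t=1}^NI_t\,a_t(z_t).$$

Let $F_t$ equal $J_t$ on $E$ and $h$ elsewhere. Then $F_t$ is non-decreasing in $t$, and $F_t\le J_t\le F_t+\chi$. Define the *slack* $s$, its positive total $R$, and the inner cost $G$ by

$$s_t(z)\overset{\text{def}}{=}g(z)+DF_t(z),\qquad R\overset{\text{def}}{=}\langle s^+\rangle,\qquad G\overset{\text{def}}{=}\langle g\rangle.$$

The increments $d_t=F_{t+1}(x_t)-F_t(x_t)$ add up to at most $|E|\le m$.

Write $a$ and $b$ for the first and last inner steps of a trial. For any vectors $\Phi_t$,

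$$\sum_tI_t\big(\Phi_t(y_t)-\Phi_t(x_t)\big)=\sum_{\text{trials}}\Big[\Phi_b(y_b)-\Phi_a(x_0)-\sum_{t=a}^{b-1}(\Phi_{t+1}-\Phi_t)(x_{t+1})\Big].\tag{2}$$

Take $\Phi=F$. The innermost sums then total at most $m$. Since $I_t$, $z_t$ and $F_t$ are determined before $y_t$ is drawn, the left side has expectation $\langle s\rangle-G$. Therefore

$$G+\langle s^-\rangle+\mathbb E\sum_{\text{trials}}F_b(y_b)\ \le\ \mathbb E\sum_{\text{trials}}F_a(x_0)+R+m.\tag{3}$$

Our aim is to bound $R$. The difficulty is that $F_t$ depends on the same draws that are used to estimate $P_zF_t$. Two facts overcome it. First, the table is monotone in time, so its whole history to precision $\rho$ has a description of length about $m/\rho$. Second, the table nearly satisfies the Bellman inequalities, so its detail at precision $\rho$ has total variance about $\rho K$ along the trials. The product of these two quantities does not depend on $\rho$.

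**Descriptions of the history.** Let $n_t(z)$ be the largest power of two not exceeding $\max\{r_t(z),1\}$. It takes at most $L-1$ values, so for each $z$,

$$\sum_{t:\,z_t=z}1/n_t(z)\le L.\tag{4}$$

An *epoch* of $z=(x,u)$ is a maximal interval of time on which $n_t(z)$ is constant. If $t_0$ is the start of the epoch containing $t$, put

$$v_t(z)=\big(F_{t_0}(x)-g(z)-P_zF_t\big)^+.$$

Round $v_t(z)$ up to a number $\pi_t(z)\in\{1,2^{-1},\dots,2^{-L}\}$. Within an epoch, $\pi_t(z)$ is non-increasing. Since $F_{t_0}\le F_t$,

$$v\le\pi\le2s^-+2^{-L}.\tag{5}$$

For $j=0,\dots,L$, let $\mathcal G_j$ be the finite $\sigma$-field generated by

$$n_t(z),\quad\pi_t(z),\quad\lfloor2^jF_t(x)\rfloor\qquad(t\le N,\ z\in Z,\ x\in E).$$

These fields increase with $j$. A monotone sequence of length $N$ in an ordered set of $k+1$ elements is determined by $k$ crossing times, so there are at most $(N+1)^k\le e^{Lk}$ such sequences. The sequence $(n_t(z),-\pi_t(z))$ is lexicographically monotone in a set of at most $L^2$ elements. Hence $\mathcal G_j$ has at most $e^{H_j}$ atoms, where $H_j=mL^3+mL2^j$. With $\rho_j=2^{1-j}$,

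$$\sum_{j=0}^L\rho_j\le4,\qquad\sum_{j=0}^L\rho_jH_j\le6mL^3.\tag{6}$$

Write $\mathbb E_j$ for conditional expectation given $\mathcal G_j$. It acts on arrays entry by entry. In $\langle\mathbb E_ja\rangle$, the conditional expectation is taken for each fixed $(t,z)$, and only then is $z_t$ substituted. Define

$$F_t^{-1}=0,\qquad F^j_t=\mathbb E_jF_t,\qquad f^j_t=F_t^j-F_t^{j-1},\qquad\Psi_t(z)=\sum_{j=0}^L\frac{\mathrm{Var}_zf^j_t}{\rho_j}.$$

Each $F^j_t$ has values in $[0,1]$, is non-decreasing in $t$, and satisfies $\|F^j_t-F_t\|\le2^{-j}$. The vector $f^j_t=\mathbb E_j(F_t-F_t^{j-1})$ is $\mathcal G_j$-measurable, and $\|f_t^j\|\le\rho_j$.

Finally, fix $0<\theta\le1/4$ and define the finite quantities

$$\Lambda\overset{\text{def}}{=}\max_{0\le j\le L}\langle\mathbb E_j\Psi\rangle,\qquad\Gamma\overset{\text{def}}{=}\theta\Lambda+mL^4/\theta.$$

Note that $\mathbb E_L\Psi=\Psi$. None of the constants below depends on $\theta$.

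**Lemma 3** *There is an array $\varepsilon\ge0$ such that, for all $t\le N$, $z\in Z$ and $n_t(z)\le r\le N$,*

$$|(\hat P_{z,r}-P_z)F_t|+\frac\theta8\widehat{\mathrm{Var}}_{z,r}F_t+(\hat P_{z,r}\chi-2P_z\chi)^+\le\varepsilon_t(z).\tag{7}$$

*Moreover, $\langle\varepsilon\rangle\lesssim\Gamma$ and $\langle\mathbb E_j\varepsilon\rangle\lesssim\Gamma$ for all $j$.*

**Proof:** For a fixed vector $f$ with $\|f\|\le\rho_j$, put

$$B^j_{z,r}(f)=\frac{r\theta}{\rho_j}\Big[|(\hat P_{z,r}-P_z)f|+\frac{\theta}{\rho_j}\widehat{\mathrm{Var}}_{z,r}f-\frac{4\theta}{\rho_j}\mathrm{Var}_zf\Big].$$

We have $e^{\gamma+\gamma^2}\le1+\gamma+4\gamma^2$ for $|\gamma|\le1/2$. Apply this to $\gamma=\pm\theta(f(\xi_{z,i})-P_zf)/\rho_j$ for $i\le r$, and use $\widehat{\mathrm{Var}}_{z,r}f\le\hat P_{z,r}(f-P_zf)^2$. Adding the two signs gives $\mathbb E\exp B^j_{z,r}(f)\le2$.

Let $w_{z,j}=\max_{t,r\le N}B^j_{z,r}(f_t^j)^+$. For an atom $c$ of $\mathcal G_j$, let $w_{z,j}(c)$ be the same expression with $f^j$ replaced by its value on $c$. This variable depends only on the draws of $z$, and $\mathbb Ee^{w_{z,j}(c)}\le1+2N^2\le e^{2L}$. By Jensen's inequality and independence across pairs,

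$$\mathbb E\sum_zw_{z,j}\le\ln\sum_c\prod_z\mathbb Ee^{w_{z,j}(c)}\le H_j+2mL.$$

Next let $w'_z=\max_{r\le N}r(\hat P_{z,r}\chi-2P_z\chi)^+$. The sequence $\exp\big(r(\hat P_{z,r}\chi-2P_z\chi)\big)$ is a non-negative supermartingale started at 1. Thus $\Pr(w'_z>\gamma)\le e^{-\gamma}$ for $\gamma>0$, and $\mathbb Ew'_z\le1$. Set

$$W_z=1+w'_z+\sum_j\rho_jw_{z,j},\qquad\varepsilon_t(z)=4\theta\Psi_t(z)+\frac{W_z}{\theta\,n_t(z)}.$$

We check (7), dropping the subscripts $z,r,t$. The inequalities $B^j(f^j)\le w_j$ give

$$\sum_j\Big[|(\hat P-P)f^j|+\frac\theta{\rho_j}\widehat{\mathrm{Var}}f^j\Big]\le4\theta\Psi+\frac1{\theta r}\sum_j\rho_jw_j.$$

Also $\|F-\sum_jf^j\|\le2^{-L}$. Together with the Cauchy–Schwarz inequality and (6), this gives

$$|(\hat P-P)F|\le\sum_j|(\hat P-P)f^j|+2\cdot2^{-L},\qquad\widehat{\mathrm{Var}}F\le8\sum_j\frac{\widehat{\mathrm{Var}}f^j}{\rho_j}+2\cdot4^{-L}.$$

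The two remainders contribute at most $3\cdot2^{-L}\le1/r$ to the left side of (7). The term with $\chi$ contributes at most $w'/r$. This proves (7).

By (6), $\mathbb E\sum_zW_z\lesssim mL^3$. Since $n_t(z)$ is $\mathcal G_0$-measurable, (4) gives

$$\langle\mathbb E_j\varepsilon\rangle\le4\theta\Lambda+\frac L\theta\,\mathbb E\sum_z\mathbb E_jW_z\lesssim\Gamma.$$

The same computation without $\mathbb E_j$ bounds $\langle\varepsilon\rangle$. □

The fields $\mathcal G_j$ contain information about the future of the run. The next lemma bounds the effect of this on sums that would otherwise have mean zero.

**Lemma 4** *Let $\Phi_t$ be $\mathcal G_j$-measurable vectors with $\|\Phi_t\|\le\rho_j$, and let $0<\nu\le1/4$. Then*

$$\mathbb E\sum_tI_t\big(P_{z_t}\Phi_t-\Phi_t(y_t)\big)\le\frac\nu{\rho_j}\langle\mathrm{Var}\,\Phi\rangle+\frac{\rho_jH_j}\nu.$$

**Proof:** Let $\Phi^c$ be the value of $\Phi$ on the atom $c$, and put

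$$M_c=\sum_tI_t\Big[\frac\nu{\rho_j}\big(P_{z_t}\Phi^c_t-\Phi^c_t(y_t)\big)-\frac{\nu^2}{\rho_j^2}\mathrm{Var}_{z_t}\Phi_t^c\Big].$$

Since $\Phi^c$ is deterministic and $e^\gamma\le1+\gamma+\gamma^2$ for $|\gamma|\le1$, conditioning step by step gives $\mathbb Ee^{M_c}\le1$. If $C$ is the realized atom, then $\mathbb EM_C\le\ln\sum_c\mathbb Ee^{M_c}\le H_j$. Multiply by $\rho_j/\nu$. □

**Lemma 5** *We have $R\lesssim\Gamma$ and $G\lesssim K+\Gamma$. For all $j$, $\langle\mathbb E_j|s|\rangle\lesssim K+\Gamma$.*

**Proof:** Consider an inner step with $r=r_t(z_t)\ge1$. By the update rule and the monotonicity of $\varphi$,

$$F_{t+1}(x_t)\ge g(z_t)+\varphi_{z_t,r}(J_t)\ge g(z_t)+\varphi_{z_t,r}(F_t).$$

Take $\lambda=\theta/8$ in (1) and apply (7). We obtain

$$s_t(z_t)\le d_t+\varepsilon_t(z_t)+\frac{8\kappa}{\theta\,n_t(z_t)}.$$

This also holds when $r=0$, because $s\le2$. The right side is non-negative, so (4) gives $R\le m+\langle\varepsilon\rangle+8\kappa mL/\theta\lesssim\Gamma$. Then (3) and (5) give

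$$G+\langle s^-\rangle\lesssim K+\Gamma,\qquad\langle\pi\rangle\lesssim K+\Gamma.\tag{8}$$

We now bound the slack from below for every $t\le N$ and every $z=(x,u)\in Z$, whether or not $z$ is used at step $t$. Let $t_0$ be the start of the current epoch of $z$. If $F_t(x)=F_{t_0}(x)$, then $s_t^-(z)=v_t(z)\le\pi_t(z)$.

Otherwise, $F_t(x)$ was set at a step $t'\in[t_0,t)$ to a positive value not exceeding $Q(z)$. Hence $z$ had already been used, and $r=r_{t'}(z)\ge n_t(z)$. It follows that

$$F_t(x)\le g(z)+\hat P_{z,r}J_{t'}\le g(z)+\hat P_{z,r}F_t+\hat P_{z,r}\chi.$$

By (7), $s_t^-(z)\le\varepsilon_t(z)+2P_z\chi$.

In both cases $s^-\le\pi+2P\chi+\varepsilon$. Since $|s|=s+2s^-$ and $\pi$ is $\mathcal G_0$-measurable,

$$\mathbb E_j|s|\le g+DF^j+2\pi+4P\chi+2\mathbb E_j\varepsilon.\tag{9}$$

Here $\langle P\chi\rangle\le K$, because at most one inner step of each trial leaves $E$.

It remains to bound $\langle DF^j\rangle$. Apply Lemma 4 with $\nu=\theta$ to each of $f^0,\dots,f^j$, and apply (2) to the non-decreasing sequence $F^j_t$. This gives

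$$\langle DF^j\rangle\le\theta\langle\Psi\rangle+6mL^3/\theta+K\lesssim K+\Gamma.$$

Substituting these bounds, (8) and Lemma 3 into (9) finishes the proof. □

**Lemma 6** *We have $\Lambda\lesssim L(K+\Gamma)$.*

**Proof:** Fix $i,j\in\{0,\dots,L\}$ and let $A=\langle\mathbb E_j\mathrm{Var}f^i\rangle/\rho_i$. It suffices to show $A\lesssim K+\Gamma$ and then sum over $i$.

For $\|f\|\le\rho_i$ and $z=(x,u)$,

$$\mathrm{Var}_zf=D(f^2)(z)+f(x)^2-(P_zf)^2\le D(f^2)(z)+2\rho_i|Df(z)|.$$

Hence, with $\Phi_t=\mathbb E_j[(f^i_t)^2]/\rho_i$,

$$A\le\langle D\Phi\rangle+2\langle\mathbb E_j|Df^i|\rangle.\tag{10}$$

We have $Df^0=\mathbb E_0s-g$, and $Df^i=\mathbb E_is-\mathbb E_{i-1}s$ for $i\ge1$. Since $\mathbb E_j\mathbb E_i=\mathbb E_{\min\{i,j\}}$, Lemma 5 shows that the last term of (10) is $\lesssim K+\Gamma$.

Let $k=\min\{i,j\}$. The vectors $\Phi_t$ are $\mathcal G_k$-measurable and satisfy $0\le\Phi_t\le\rho_i\le\rho_k$. The variance is convex, and $\gamma\mapsto\gamma^2/\rho_i$ is 2-Lipschitz on $[-\rho_i,\rho_i]$. Therefore $\mathrm{Var}_z\Phi_t\le4\mathbb E_j\mathrm{Var}_zf_t^i$. Lemma 4 at level $k$, with $\nu=1/8$, gives

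$$\mathbb E\sum_tI_t\big(P_{z_t}\Phi_t-\Phi_t(y_t)\big)\le A/2+8\rho_kH_k\le A/2+48mL^3.$$

For each $x$, the sequence $f^i_t(x)$ is a difference of two monotone sequences in $[0,1]$. Its total variation is at most 2, so that of $\Phi_t(x)$ is at most 4. By (2),

$$\sum_tI_t\big(\Phi_t(y_t)-\Phi_t(x_t)\big)\le2K+4m.$$

Thus $\langle D\Phi\rangle\le A/2+2K+52mL^3$. Substitute this into (10) and subtract $A/2$. □

**Theorem 7** *Under A1–A3, for every finite set $E\ni x_0$ of non-goal states, of size $m$,*

$$R\lesssim L^{5/2}\sqrt{mK}+mL^5.$$

**Proof:** By Lemma 6, $\Lambda\le c_1L(K+\Gamma)$ for an absolute constant $c_1\ge2$. If $\theta\le1/(2c_1L)$, then

$$\Gamma=\theta\Lambda+mL^4/\theta\le c_1L\theta K+\Gamma/2+mL^4/\theta.$$

Choose $\theta=\min\{1/(2c_1L),\sqrt{mL^3/K}\}$ and use $R\lesssim\Gamma$. □

### 3.2 Regret and Speed of Convergence

The last inner step of a trial ends in one of three ways. It reaches the goal, it reaches the fringe (an *exit*), or it stays in $E$ with the budget $\beta$ spent (a *timeout*). Let $X$ and $Y$ be the expected numbers of exits and timeouts.

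**Lemma 8** *We have $Y\le R+m+1$.*

**Proof:** At an inner step write $g_t=g(z_t)$ and $\sigma_t=s_t^+(z_t)+d_t$. Since $F_{t+1}\le F_t+d_t$ and $1\le1+F_t(x_t)\le2$,

$$\mathbb E[1+F_{t+1}(y_t)\mid\text{history before }y_t]\le1+F_t(x_t)-g_t+\sigma_t\le(1+F_t(x_t))\,e^{\sigma_t-g_t/2}.$$

Within a trial, the quantity $(1+F_{t+1}(y_t))\exp\sum_{k=a}^t(g_k/2-\sigma_k)$, stopped at $b$, is therefore a supermartingale started at a value at most 2. By Markov's inequality, $\sum_{t=a}^b(g_t/2-\sigma_t)\ge\beta/4$ has probability at most $2e^{-\beta/4}\le1/K$.

Outside this event, a timeout forces $\sum_{t=a}^b\sigma_t>\beta/4\ge1$. The expected sum of $\sigma_t$ over all inner steps is at most $R+m$, and the claim follows. □

We can now prove the main result.

**Theorem 9** *Assume A1–A3, and let $E$ be any envelope of size $m$, margin $\delta$ and tolerance $\eta$. Let $J$ be the table after $K$ trials of Algorithm 1. There is an absolute constant $c$ such that:*

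*(i) With probability at least $1-1/K$ we have $J\le J^*$, and*

$$\mathbb EJ(x_0)\ge J^*(x_0)-\eta-cL^{5/2}\sqrt{m/K}.$$

*(ii) If $\delta>0$, the expected number of trials that visit a non-goal state outside $E$ is at most $\big(cL^{5/2}\sqrt{mK}+K\eta\big)/\delta$.*

*(iii) If $\delta>0$,*

$$\mathrm{Reg}(K)\le\frac c\delta\Big(L^{7/2}\sqrt{mK}+LK\eta\Big).$$

**Proof:** The first statement in (i) is Lemma 2. Put $\Delta=L^{5/2}\sqrt{mK}$. If $\Delta\ge K$, the other statements are trivial, since a trial costs at most $\beta+2\lesssim L$. Otherwise $mL^5\le\Delta$, and Theorem 7 and Lemma 8 give $R+m+Y\lesssim\Delta$.

Let $V$ be the vector in Definition 1. It is deterministic, and $g+DV\ge0$ on $Z$. Applying (2) to $V$ gives

$$KV(x_0)\le G+\mathbb E\sum_{\text{trials}}V(y_b).$$

The difference $V(y_b)-F_b(y_b)$ is zero at the goal, at most $-\delta$ at an exit, and at most 1 at a timeout. Combining this with (3),

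$$K\big(J^*(x_0)-\eta\big)+\delta X\le\mathbb E\sum_{\text{trials}}F_a(x_0)+R+m+Y.\tag{11}$$

Since $F_a(x_0)\le J(x_0)$, this proves (i).

By Lemma 2, $\mathbb E\sum_{\text{trials}}F_a(x_0)\le KJ^*(x_0)+1$. Substituting this into (11) proves (ii). Substituting it into (3) gives $G\le KJ^*(x_0)+1+R+m$. The expected total cost is at most $G+Y+(\beta+2)X$, so (iii) follows from (ii). □

The algorithm does not depend on $E$, $\delta$ or $\eta$. Each bound therefore holds for the envelope that makes it best. The remaining parameter is $L=O(\log(2K/\underline g))$.

### 3.3 Quality of the Resulting Policies

Choose one of the $K$ trials uniformly at random, and save the table and the records as they were at its start. Let $\bar\mu$ be the policy that runs one trial of Algorithm 1 from this saved memory. It is history-dependent, and it always reaches the goal, possibly by quitting.

**Corollary 10** *Under the assumptions of Theorem 9 with $\delta>0$, the cost $J_{\bar\mu}(x_0)$ of this policy satisfies*

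$$\mathbb EJ_{\bar\mu}(x_0)-J^*(x_0)\le\frac c\delta\Big(L^{7/2}\sqrt{m/K}+L\eta\Big).$$

**Proof:** The left side equals $\mathrm{Reg}(K)/K$. □

With tolerance zero, $\tilde O(m/(\delta\epsilon)^2)$ trials thus give expected suboptimality at most $\epsilon$.

### 3.4 Lower Bounds

Both terms in Theorem 9(iii) are divided by the margin. We show that this is necessary, even for a *monotonic* heuristic, i.e. one with $h\le Th$.

**Theorem 11** *Consider any learning algorithm, which may know all the parameters below. In each of the following cases there is a finite problem satisfying A1–A3, with $\underline g=1/8$ and a monotonic heuristic, that has the stated properties.*

*(i) For an integer $M\ge2$, $0<\delta\le1/4$ and $K\le M^3$: there is an envelope of size $3M+4$, margin $\delta$ and tolerance 0, and*

$$\mathrm{Reg}(K)\ge\tfrac1{256}\min\big\{K,\sqrt{MK}/\delta\big\}.$$

*(ii) For $0<\eta\le\delta\le1$ and any $K$: there is an envelope of size 2, margin $\delta$ and tolerance $\eta$, and $\mathrm{Reg}(K)\ge K\eta/(4\delta)$.*

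**Proof:** In both constructions, every control other than quit costs $1/8$. There is a dead end $x_D$ whose only control is quit.

(i) Let $q=\frac1{16}\min\{1,\sqrt{M/K}/\delta\}$. The problem depends on a hidden triple $\omega=(i^*,j^*,k^*)\in\{1,\dots,M\}^3$. The states $x_0$, $(i)$ and $(i,j)$, for $1\le i,j\le M$, have controls $1,\dots,M$ besides quit. With $[\![\cdot]\!]$ denoting an indicator, the transitions are as follows.

- Control $i$ at $x_0$ leads to $(i)$ with probability $q$, to $x_D$ with probability $\frac14-q\delta[\![i=i^*]\!]$, and otherwise to the goal.
- Control $j$ at $(i)$ leads to $(i,j)$ with probability $\frac12$, to $x_D$ with probability $\frac14-\frac\delta2[\![(i,j)=(i^*,j^*)]\!]$, and otherwise to the goal.
- Control $k$ at $(i,j)$ leads to the goal if $(i,j,k)=\omega$, and otherwise to $x_D$. Call the first case the *winning* control.

Define, independently of $\omega$,

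$$h(x_D)=1,\quad h(i,j)=\tfrac18,\quad h(i)=\tfrac7{16}-\tfrac\delta2,\quad h(x_0)=\tfrac38+q\big(\tfrac7{16}-\tfrac\delta2\big)-q\delta.$$

Substitution gives $h\le Th$, and hence $h\le J^*$ because the problem is acyclic. Following $\omega$ shows that $h=J^*$ on $E=\{x_0,(i^*),(i^*,j^*),x_D\}$.

Let $V$ equal $h$ on $E$ and $h-\delta$ on the other non-goal states. For a wrong control at $x_0$, lowering the heuristic subtracts $q\delta$, and the higher probability of $x_D$ adds $q\delta$. At $(i^*)$ both amounts are $\delta/2$. So $V\le TV$ on $E$, and $E$ is an envelope as claimed.

For $i\ne i^*$ we have $J^*(i)=7/8$, and also $J^*(x_0)<1/2$. A trial that does not begin with control $i^*$ therefore has expected cost at least $J^*(x_0)+q/4$.

Let $\zeta_\omega$ be 1 if the winning control is ever tried. Otherwise let it be the fraction of trials that begin with $i^*$. Then $\mathrm{Reg}(K)\ge\frac q4K(1-\mathbb E_\omega\zeta_\omega)$.

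Let $\mathbb P'_\omega$ be the law of the run when the winning control is redirected to $x_D$. This does not change the law of $\zeta_\omega$. Let $\mathbb P_0$ be the law when, in addition, both indicators above are set to zero. Under $\mathbb P_0$, the expected total numbers of visits to the three layers are at most $K$, $qK$ and $qK/2$. Averaged over $\omega$, the mean of $\zeta_\omega$ under $\mathbb P_0$ is thus at most

$$\frac1M+\frac{qK}{2M^3}\le\frac12+\frac1{32}.$$

The laws $\mathbb P_0$ and $\mathbb P'_\omega$ differ at two pairs. At each, a mass $\gamma\le1/8$ is moved from $x_D$ to the goal. The Kullback–Leibler divergence per use is at most the $\chi^2$-divergence, which is at most $12\gamma^2$. By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P'_\omega)$ over $\omega$ is at most

$$\frac{12q^2\delta^2K}M+\frac{3\delta^2qK}{M^2}\le\frac3{64}+\frac3{64}.$$

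Here we used $qK\le\sqrt{MK}/(16\delta)\le M^2/(16\delta)$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\sqrt{3/64}<7/32$. Hence $\mathbb E_\omega\zeta_\omega\le3/4$ for some $\omega$, and for that problem $\mathrm{Reg}(K)\ge qK/16$.

(ii) Let $q=\eta/\delta$. Besides quit, $x_0$ has one control. With probability $q$ it leads to one of $2K$ states, chosen uniformly, and otherwise to the goal. Each of these states has two controls besides quit. One leads to the goal and the other to $x_D$, and their order is fixed by an independent fair coin.

Take $h=J^*$, which does not depend on the coins. Setting $V=h-\delta$ on the fringe and $V(x_0)=J^*(x_0)-q\delta$ shows that $\{x_0\}$ is an envelope as claimed. In each trial, a previously unseen one of the $2K$ states is reached with probability at least $q/2$. Any choice there loses at least $1/2$ on average over the coins. So the regret is at least $Kq/4$ for some outcome of the coins. □

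Algorithm 1 also has regret at most $(\beta+2)K$. For tolerance zero and the parameters of part (i), the minimax regret is therefore $\min\{K,\sqrt{mK}/\delta\}$ up to logarithmic factors.

## 4. Envelopes from Heuristic Search

We now show that envelopes include the sets explored by the usual search algorithms. A *backup* of a vector $V$ at $x$ replaces $V(x)$ by $(TV)(x)$, computed with the true model.

**Theorem 12** *Assume A1–A3.*

*(i) If $S$ is finite, its non-goal states form an envelope with margin 1 and tolerance 0.*

*(ii) Suppose all transitions are deterministic, and let $\mathrm{dist}(x)$ be the cost of a cheapest path from $x_0$ to $x$. For $0<\delta\le1$, the non-goal states with $\mathrm{dist}(x)+h(x)<J^*(x_0)+\delta$ form an envelope with margin $\delta$ and tolerance 0.*

*(iii) Suppose $h$ is monotonic and $0\le\delta\le1$. Start from the vector equal to $h-\delta$ on non-goal states, and perform any finite sequence of backups. If the final value at $x_0$ is at least $J^*(x_0)-\eta$, then $x_0$ and the backed-up states form an envelope with margin $\delta$ and tolerance $\eta$.*

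**Proof:** For (i), take $V=J^*$. The fringe is empty.

For (ii), the set is finite by M2 and A2, and it contains $x_0$ by A3. On non-goal states take $V(x)=\max\{-1,J^*(x_0)-\mathrm{dist}(x)\}$. Then $V\le TV$, because $\mathrm{dist}(y)\le\mathrm{dist}(x)+g(x,u)$ whenever $u$ leads from $x$ to $y$, and every path to the goal costs at least $J^*(x_0)$. The fringe condition follows from the definition of the set.

For (iii), the starting vector satisfies $V\le TV$ because $h$ does. If $V\le TV$ and $V'$ results from a backup, then $V\le V'\le TV\le TV'$. So the final vector satisfies $V\le TV$. It lies in $[-1,1]$ by A1, and it still equals $h-\delta$ on the fringe. □

Part (iii) covers RTDP, Labeled RTDP (Bonet & Geffner, 2003), and the Value Iteration form of LAO* (Hansen & Zilberstein, 2001). Suppose one of them, given the model and the heuristic $h-\delta$, gets within $\eta$ of the optimal cost after examining $m$ pairs. Then Theorem 9 holds with that $m$ for an agent that is given only $h$.

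## 5. Discussion

With an admissible heuristic and a finite penalty, the cost of learning an SSP is bounded in terms of the part of the problem that heuristic search has to examine. The main results are Theorems 9 and 11.

Strehl, Li, and Littman (2006) and Efroni, Merlis, Ghavamzadeh, and Mannor (2019) proved guarantees for optimistic forms of adaptive RTDP. The latter showed that one backup per step suffices for the optimal leading term of the finite-horizon regret. These bounds grow with the number of states.

Several works use prior value estimates to reduce that dependence. Strehl, Li, and Littman (2009) and Golowich and Moitra (2022) measure the quality of state-control estimates by counts or sums over the whole state space. Chen, Pacchiano, and Zhang (2024) replace the state space by its reachable part. Closest in spirit is the work of Gupta, Pacchiano, Zhai, Kakade, and Levine (2022). They use a multiplicative approximation of the optimal values to discard part of a finite-horizon problem, and their bounds are polynomial in the horizon. An envelope requires no accuracy of the heuristic beyond its fringe, other than admissibility. We know of no earlier regret bound in terms of such a set.

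For finite SSPs with $n$ states, $A$ controls per state and optimal costs at most $B$, the best published regret bound that we know is $\tilde O(B\sqrt{nAK}+Bn^2A)$ (Tarbouriech et al., 2021; Xu, Wei, & Chen, 2026). That bound needs no quit control. Zhang, Chen, Lee, and Du (2024) removed the quadratic term for time-dependent finite-horizon problems, and Chen et al. (2026) list the stationary and discounted cases as open. Under A1 and A2, Theorems 9 and 12(i) give $\tilde O(\sqrt{nAK})$ for every $K$ as a special case.

Several ingredients of the proof come from earlier work. Inequality (3) follows the potential argument of Bonet (n.d.), which also underlies Efroni et al. (2019). Counting the possible histories of rounded sample sizes is an idea of Zhang et al. (2024). Bounding accumulated variance through a Bellman equation is standard (Azar, Munos, & Kappen, 2013). The decomposition by precision is a chaining argument, related to that of Asadi, Abbe, and Verdú (2018). The word "envelope" is from Dean, Kaelbling, Kirman, and Nicholson (1995), and Definition 1 is akin to the witnesses of Funke, Jantsch, and Baier (2020). The new technical step is to chain over the whole monotone history of the table and to control the variance at each precision by the Bellman slack.

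Three questions remain. Our lower bound stops at $K$ of order $m^3$, and the factor $1/\delta$ may be avoidable in the leading term for larger $K$. Corollary 10 gives a history-dependent policy, and a stationary one would be preferable. Finally, it would be useful to know which weaker forms of recovery can replace the quit control.

## References

Asadi, A., Abbe, E., & Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. In *Proceedings of NeurIPS-18*.

Azar, M., Munos, R., & Kappen, H. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, *91*, 325–349.

Barto, A., Bradtke, S., & Singh, S. (1995). Learning to act using real-time dynamic programming. *Artificial Intelligence*, *72*, 81–138.

Bertsekas, D. (1995). *Dynamic Programming and Optimal Control*. Athena Scientific.

Bonet, B. (n.d.). New convergence results for stochastic shortest-path problems and real-time dynamic programming. Manuscript, University of California, Los Angeles.

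Bonet, B., & Geffner, H. (2003). Labeled RTDP: Improving the convergence of real-time dynamic programming. In *Proceedings of ICAPS-03*.

Chen, M., Pacchiano, A., & Zhang, X. (2024). State-free reinforcement learning. In *Proceedings of NeurIPS-24*.

Chen, Y., Chi, Y., Fan, J., Li, G., Wei, Y., & Yan, Y. (2026). Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903.

Dean, T., Kaelbling, L., Kirman, J., & Nicholson, A. (1995). Planning under time constraints in stochastic domains. *Artificial Intelligence*, *76*, 35–74.

Efroni, Y., Merlis, N., Ghavamzadeh, M., & Mannor, S. (2019). Tight regret bounds for model-based reinforcement learning with greedy policies. In *Proceedings of NeurIPS-19*.

Funke, F., Jantsch, S., & Baier, C. (2020). Farkas certificates and minimal witnesses for probabilistic reachability constraints. In *Proceedings of TACAS-20*.

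Golowich, N., & Moitra, A. (2022). Can Q-learning be improved with advice? In *Proceedings of COLT-22*.

Gupta, A., Pacchiano, A., Zhai, Y., Kakade, S., & Levine, S. (2022). Unpacking reward shaping: Understanding the benefits of reward engineering on sample complexity. In *Proceedings of NeurIPS-22*.

Hansen, E., & Zilberstein, S. (2001). LAO*: A heuristic search algorithm that finds solutions with loops. *Artificial Intelligence*, *129*, 35–62.

Kolobov, A., Mausam, & Weld, D. (2012). A theory of goal-oriented MDPs with dead ends. In *Proceedings of UAI-12*.

Maurer, A., & Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. In *Proceedings of COLT-09*.

Strehl, A., Li, L., & Littman, M. (2006). Incremental model-based learners with formal learning-time guarantees. In *Proceedings of UAI-06*.

Strehl, A., Li, L., & Littman, M. (2009). Reinforcement learning in finite MDPs: PAC analysis. *Journal of Machine Learning Research*, *10*, 2413–2444.

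Tarbouriech, J., Zhou, R., Du, S., Pirotta, M., Valko, M., & Lazaric, A. (2021). Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret. In *Proceedings of NeurIPS-21*.

Xu, Y., Wei, X., & Chen, C. (2026). OPSRL-SSP: Optimistic posterior sampling for stochastic shortest path with minimax-optimal regret. arXiv:2611.11337.

Zhang, Z., Chen, Y., Lee, J., & Du, S. (2024). Settling the sample complexity of online reinforcement learning. In *Proceedings of COLT-24*. arXiv:2307.13586.

Zhang, Z., Ji, X., & Du, S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. In *Proceedings of COLT-21*.
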